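# Multinomial Logit Bandit with Linear Utility Functions and Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multinomial logit (MNL) bandit, a player repeatedly offers at most $K$ of $N$ items and earns the reward of the item that the user picks. When item utilities are linear in $d$ features and all users share one parameter vector, the regret can be made independent of $N$. Real users do not share a parameter vector, and without features, hidden differences between users raise the minimax regret from order $\sqrt{NT}$ to order $\sqrt{N^KT}$.

We study the linear utility model in which every user has their own hidden parameter vector. For fixed $d\ge3$ and horizons at least polynomial in $K$, we prove that the minimax regret against adversarial users, over item sets of every size, is
$$\Theta\big(K^{(d-2)/4}\sqrt T\,(\log T)^{(d+1)/2}\big).$$
For users drawn from an arbitrary unknown distribution, that is, a nonparametric mixed logit model, the exponent of $\log T$ drops to $d/2$, with bounds matching up to a factor $\sqrt{\log(K\log T)}$. We also determine the dependence on $K$ for every convex cone of features. It is given by a packing number, which is polylogarithmic for nonnegative features and parameters. The algorithms run in polynomial time for fixed $d$.

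## 1 Introduction

A bandit player must learn which action is best while paying for every trial. In recommendation and advertising the action is a subset of items, and the items compete for the user's single choice. The MNL-Bandit problem [Agrawal et al., 2019] models this competition by giving each item an unknown utility. Its regret is $\tilde O(\sqrt{NT})$, which is uninformative when there are more items than users. Ou et al. [2018] therefore proposed utilities that are linear in item features, $v_i=\theta^\top x_i$, and reported a regret of $O(dK\sqrt T\log^2T)$, independent of $N$.

That model uses the same $\theta$ for every user. It therefore inherits the main weakness of MNL: adding an item reduces the demand for all other items in the same proportion, however similar or dissimilar they are. The usual remedy is the mixed logit model, in which the parameter varies across users. But Chen et al. [2021] showed that when utilities vary and items have no features, the minimax regret is of order $\sqrt{N^KT}$ for fixed $K$. Essentially every subset has to be explored separately.

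We ask whether regret independent of $N$ survives arbitrary hidden heterogeneity, and at what price. Our contributions are the following.

- We give an algorithm, LUCE (Linear Utility Cellwise Exponential weights), with regret $O(K^{(d-2)/4}\sqrt T(\log T)^{(d+1)/2})$ against adversarial users, for $d\ge3$ and $T\geq 2K$. It needs to observe only the reward.
- We prove a lower bound that matches in both $K$ and $T$, logarithms included, once $T$ exceeds a polynomial in $K$. It holds for players that observe the chosen item.
- For mixed logit users, with no restriction on the number of user types, we show that the exponent of $\log T$ is $d/2$. For fixed $K$, adversarial users are thus strictly harder.
- For every convex cone of features, we characterize the dependence on $K$ by a packing number. Round cones are the worst case, and the orthant costs only $(\log 2K)^{d/2}$.

Section 2 discusses related work. Sections 3 and 4 give the model and the algorithm. Section 5 proves the regret bounds, with four proofs deferred to Appendix A. Section 6 concludes.

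## 2 Related Work

One line of work adds features to the MNL-Bandit. Ou et al. [2018] use linear utilities. Most later papers use $v_i=\exp(\theta^\top x_i)$, for which Lee and Oh [2024, 2025] obtain nearly optimal regret with leading term $\tilde O(d\sqrt T)$. Kallus and Udell [2020] allow several user types, but the type is observed. In all these models, choice follows a single MNL once the player's observations are given. In ours it does not.

A second line allows hidden variation but has no features. The closest work is Chen et al. [2021], whose adversary and regret notion we adopt. They lift polynomial rewards to linear ones. They also prove lower bounds with a user distribution that affects one subset and is invisible to the others. We use both ideas. Their construction varies the utilities of individual items independently, which $d$ features do not permit. Cesa-Bianchi and Papini [2026] study other adversarial subset models with winner feedback.

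A third line concerns kernel bandits, where low-rank approximation gives $\tilde O(\sqrt T)$ adversarial regret for sufficiently smooth rewards [Chatterji et al., 2019; Iwazaki, 2026; Zhang et al., 2026]. Our upper bound follows this principle, and its new part is the approximation that gives the right dependence on $K$. Kernel lower bounds, such as that of Ma and Scarlett [2026], do not transfer. Here rewards come from positive mixtures of users, all $K$-subsets are available, and the feedback is richer than the reward.

Two other ideas have close precedents. Chase et al. [2025] obtain a tight logarithmic factor for bandits with expert advice, using an adversary that refreshes only the group of arms being probed. Our adversary does something similar. The covering estimate behind Lemma 1(b) is due, in essence, to Arya et al. [2023]. We include a short proof of the form we need.

## 3 Problem Formulation

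There are $N$ items. Item $i$ has a known reward $r_i\in[0,1]$ and a known feature vector $x_i\in\mathbb R^d$. The user at time $t$ has a hidden *taste* $\theta_t\in\mathbb R^d$. For a subset $S$, write
$$a_S=\sum_{i\in S}r_ix_i,\qquad b_S=\sum_{i\in S}x_i .$$
The player offers $S_t$ with $|S_t|\le K$ and observes a choice $c_t\in S_t\cup\{0\}$. Item $i\in S_t$ is chosen with probability $\theta_t^\top x_i/(1+\theta_t^\top b_{S_t})$. Otherwise $c_t=0$, with reward $r_0=0$. The expected reward and the regret are
$$R(S,\theta)=\frac{\theta^\top a_S}{1+\theta^\top b_S},\qquad
Reg(T)=\max_{|S|\le K}\mathbb E\sum_{t=1}^T\big(R(S,\theta_t)-R(S_t,\theta_t)\big).$$

As in Ou et al. [2018], utilities lie in $[0,1]$.

**Assumption 1.** All tastes lie in a known compact set $\Theta$, and $0\le\theta^\top x_i\le1$ for all $\theta\in\Theta$ and all $i$.

In a *general instance*, $\Theta$ consists of all vectors in the span of the features that satisfy these inequalities. We consider two kinds of users.

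- *Adversarial users.* The taste $\theta_t$ may depend on earlier subsets and choices, and on private randomness, but not on $S_t$.
- *Mixed logit users.* Tastes are i.i.d. from an unknown distribution on $\Theta$. A point mass gives the model of Ou et al.

Let $\mathcal R^{\rm adv}(d,K,T)$ and $\mathcal R^{\rm mix}(d,K,T)$ be the suprema of the minimax regret over all general instances, with $N$ unrestricted.

To describe the effect of feature geometry, let $Q$ be a $(d-1)$-dimensional convex body in a hyperplane $\{x:\theta_\circ^\top x=1\}$. Put
$$\mathcal X=\operatorname{conv}(\{0\}\cup Q),\qquad \Theta_Q=\{\theta:0\le\theta^\top x\le1\text{ for all }x\in Q\}.$$
An instance has *shape* $Q$ if its features lie in $\mathcal X$ and $\Theta=\Theta_Q$. Define $\mathcal R^{\rm adv}(Q,K,T)$ and $\mathcal R^{\rm mix}(Q,K,T)$ by taking suprema over such instances.

The key quantity is the distance
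$$\rho(b,b')=\max_{\theta\in\Theta}\left|\log\frac{1+\theta^\top b}{1+\theta^\top b'}\right| ,$$
a form of Thompson's metric on a cone. Two subsets are close when every user has nearly the same no-choice probability under both, in the multiplicative sense. Call a set *separated* if its pairwise distances exceed $1/3$. Let $M(Q,K)$ be the largest size of a separated subset of $K\mathcal X$, with $\Theta=\Theta_Q$.

Unless stated otherwise, the constants $c,C$ and those in $O(\cdot),\Omega(\cdot),\Theta(\cdot)$ depend only on $d$. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball, and set $\|h\|_\Theta=\max_{\theta\in\Theta}|\theta^\top h|$.

## 4 Algorithm

LUCE does not estimate a taste. It reduces the subsets to a short list, divides the list into cells on which the reward of every user is almost a polynomial, and runs a linear bandit algorithm on the monomials.

### 4.1 Construction of Candidate Subsets

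Choose among the features a basis of their span in which every feature has coordinates in $[-2,2]$. Such a basis, called a barycentric spanner, can be found in polynomial time [Awerbuch and Kleinberg, 2008]. Round the coordinates of $(r_ix_i,x_i)$ to the nearest multiples of $1/(dKT)$. The *label* of a subset is the sum of the rounded vectors of its items.

Scan the items one at a time, keeping for each label reachable with at most $K$ items a subset with the fewest items. This is the usual knapsack dynamic program, used for assortments by Désir et al. [2022]. It returns a list $\mathcal A$ containing one feasible subset for each feasible label.

### 4.2 Construction of Subset Features

Choose a maximal separated subset of $\{b_S:S\in\mathcal A\}$, and call its $M$ points *centers*. Assign each $S\in\mathcal A$ to a center within distance $1/3$. This divides $\mathcal A$ into $M$ *cells*. Set
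$$n_0=\lceil2\log_2T\rceil,\qquad D_0=Md\,n_0^d,\qquad L=2d\log(5dK^2T).$$

The vector $\phi(S)$ has one block for each cell. The block of the cell containing $S$ lists all products of a coordinate of $a_S$ with a monomial in $b_S$ of degree less than $n_0$. The other blocks are zero. The dimension of $\phi$ is at most $D_0$.

For a distribution $P$ on subsets, write $\Sigma(P)=\sum_SP(S)\phi(S)\phi(S)^\top$, with inverses taken on the span of the vectors involved. A *design* for a list is a distribution $\pi$ on it such that $\phi(S)^\top\Sigma(\pi)^{-1}\phi(S)\le2D_0$ for every $S$ in the list. A design exists by the Kiefer–Wolfowitz theorem and is computable in polynomial time [Lattimore and Szepesvári, 2020, Chapter 21]. The loop below is the EXP2 algorithm of Bubeck et al. [2012].

**Algorithm 1: LUCE**

1. Construct $\mathcal A$, $\phi$ and a design $\pi$. Set $\eta=\sqrt{L/(D_0T)}$ and $\gamma=\min\{1,2\eta D_0\}$.
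2. For $t=1,\dots,T$:
   - Let $\tilde P_t(S)\propto\exp\big(\eta\sum_{s<t}\hat R_s(S)\big)$ on $\mathcal A$, and $P_t=(1-\gamma)\tilde P_t+\gamma\pi$.
   - Offer $S_t\sim P_t$ and observe $r_{c_t}$.
   - Set $\hat R_t(S)=\phi(S)^\top\Sigma(P_t)^{-1}\phi(S_t)\,r_{c_t}$ for all $S\in\mathcal A$.

In a general instance $\Theta$ is a polytope with at most $2N$ facets, so evaluating $\rho$ takes two linear-fractional programs. The total running time is $\mathrm{poly}(N)\,(KT)^{O(d)}$.

## 5 Regret Analysis

We first state the results.

**Theorem 1.** *For every $d\ge3$ there is $C$ such that, for all $K\ge1$ and $T\ge(2K)^C$,*
$$\mathcal R^{\rm adv}(d,K,T)=\Theta\big(K^{(d-2)/4}\sqrt T(\log T)^{(d+1)/2}\big),$$
$$c\le\frac{\mathcal R^{\rm mix}(d,K,T)}{K^{(d-2)/4}\sqrt T(\log T)^{d/2}}\le C\sqrt{\log(K\log T)} .$$

**Theorem 2.** *For every $d\ge1$ there is $C$ such that, for every shape $Q$, all $K\ge1$ and $T\ge(2K)^C$,*
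$$\mathcal R^{\rm adv}(Q,K,T)=\Theta\Big(\sqrt{M(Q,K)\,T(\log T)^{d+1}}\Big),$$
$$c\le\frac{\mathcal R^{\rm mix}(Q,K,T)}{\sqrt{M(Q,K)\,T(\log T)^{d}}}\le C\sqrt{\log(K\log T)} .$$
*The constants do not depend on $Q$.*

The proof has four steps. We count the cells, show that rewards are almost linear in $\phi$, deduce the upper bounds, and then construct matching instances.

### 5.1 Analysis of Utility

**Lemma 1.**

*(a) Both $M$ and $M(Q,K)$ are at most $(7K)^d$. On an instance of shape $Q$, $M\le M(Q,K)$. On a general instance, $M\le M(Q,dK)$ for some shape $Q$.*

*(b) If $d\ge3$, then $M(Q,K)=O(K^{(d-2)/2})$ for every $Q$. This order is attained when $Q$ is a ball.*

*(c) If $Q$ is the standard simplex, so that $\Theta_Q=[0,1]^d$, then $M(Q,K)=\Theta((\log2K)^d)$.*

The proof is in Appendix A.1. The polynomial growth in (b) comes from subsets near the boundary of the feature cone. Most users give such a subset a total utility of order $K$, but a few give it a total utility of order one. For a round cone there are about $K^{(d-2)/2}$ distinguishable groups of these dissatisfied users.

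### 5.2 Analysis of Reward

**Lemma 2.**

*(a) We have $\log|\mathcal A|\le L$. For every feasible $S$ there is $S'\in\mathcal A$ with $|R(S,\theta)-R(S',\theta)|\le2/T$ for all $\theta\in\Theta$.*

*(b) For every $\theta\in\Theta$ there is a vector $w(\theta)$ with $|R(S,\theta)-\phi(S)^\top w(\theta)|\le T^{-2}$ for all $S\in\mathcal A$.*

*Proof.* (a) There are at most $(4dK^2T+1)^{2d}$ labels. Each basis item has utility in $[0,1]$, so rounding changes $\theta^\top a_S$ and $\theta^\top b_S$ by at most $1/(2T)$. Two subsets with the same label therefore differ by at most $1/T$ in each quantity. Both partial derivatives of $y/(1+z)$ have absolute value at most $1$ on $0\le y\le z$, which gives the claim.

(b) Let $\bar b$ be the center of $S$, and let $z=\theta^\top(b_S-\bar b)/(1+\theta^\top\bar b)$. Then $|z|\le e^{1/3}-1<1/2$ and
$$R(S,\theta)=\frac{\theta^\top a_S}{1+\theta^\top\bar b}\sum_{k<n_0}(-z)^k+(-z)^{n_0}R(S,\theta).$$
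The first term is linear in the block of this cell, with coefficients depending only on $\theta$ and $\bar b$. The second has absolute value at most $2^{-n_0}\le T^{-2}$. ∎

### 5.3 Upper Bound of Regret

**Lemma 3.** *For $T\ge2$ and adversarial users, LUCE has regret at most $5\sqrt{D_0TL}+4$ relative to any subset in $\mathcal A$. Hence $Reg(T)\le5\sqrt{D_0TL}+6$. The first bound also holds with $\mathcal A$ replaced by a sublist $\mathcal A'$ and $L$ by $1+\log|\mathcal A'|$.*

*Proof.* If $\gamma>1/2$, the bound exceeds $T$. Otherwise $1/\eta\le T$. Since $\Sigma(P_t)\succeq\gamma\Sigma(\pi)$,
$$|\phi(S)^\top\Sigma(P_t)^{-1}\phi(S')|\le2D_0/\gamma=1/\eta .\tag{1}$$
Thus $|\eta\hat R_t|\le1$. The exponential weights inequality, which uses $e^x\le1+x+x^2$ for $|x|\le1$, gives for every $S\in\mathcal A$
$$\sum_t\big(\hat R_t(S)-\langle\tilde P_t,\hat R_t\rangle\big)\le L/\eta+\eta\sum_t\langle\tilde P_t,\hat R_t^2\rangle .$$

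Condition on the past and on $\theta_t$. The estimator is unbiased for rewards linear in $\phi$, so by Lemma 2(b) and (1) its bias is at most $T^{-2}(1+T)\le2/T$. Moreover,
$$\mathbb E\langle\tilde P_t,\hat R_t^2\rangle\le\operatorname{tr}\big(\Sigma(\tilde P_t)\Sigma(P_t)^{-1}\big)\le2D_0 .$$
Playing $P_t$ instead of $\tilde P_t$ costs at most $\gamma$ per round. The total is $L/\eta+4\eta D_0T+4=5\sqrt{D_0TL}+4$. Lemma 2(a) adds $2$. The argument is unchanged for a sublist. ∎

Lemma 3 has no hidden constants. Together with Lemma 1(a), it gives regret $T^{1/2+o(1)}$ even when $d$ grows, provided $d\log(K\log T)=o(\log T)$.

For mixed logit users, an initial elimination stage shortens the list and removes most of the factor $L$.

**Lemma 4.** *For mixed logit users and $T\ge16K$, there is a policy with $Reg(T)=O\big(\sqrt{D_0T\log(K\log T)}\big)$.*

The proof is in Appendix A.2.

### 5.4 Lower Bound of Regret

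The construction must overcome two difficulties. The player may combine items in ways we did not intend, and the identity of the chosen item may reveal much more than the reward does. The next lemma handles both. It gives $D$ groups of optimal subsets whose rewards can be perturbed almost independently. Every other subset costs too much for the information it reveals.

**Lemma 5.** *There are constants $\lambda,c,C>0$ with the following property. Let $T\ge(2K)^C$ and*
$$n=\lfloor c\log T\rfloor,\qquad D=M(Q,K)\,n^d,\qquad U=4^{-n}\mathbb Z\cap[-1,1].$$
*There are an instance of shape $Q$, distinct feasible subsets $S_{j,u}$ for $j\in[D]$ and $u\in U$, called pure, numbers $r_{j,u}\in[\lambda,1]$, and $\Delta>0$, such that the following holds.*

*Let $0<\epsilon\le\sqrt{Dn/T}$ and $\epsilon_1=\lambda\epsilon/(100D)$. To each tuple $f=(f_1,\dots,f_D)$ of univariate polynomials of degree at most two, with coefficients bounded by $3\cdot16^n\epsilon$ in absolute value, corresponds a taste distribution $\mu_f$. Its expected rewards $R_f$ and choice distributions $P_f$ satisfy:*

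*(a) If $S=S_{j,u}$, then $R_0(S)=\lambda$ and*
$$|R_f(S)-\lambda-r_{j,u}f_j(u)|\le\epsilon_1,\qquad
\mathrm{KL}\big(P_f(S)\,\|\,P_{\tilde f}(S)\big)\le C\big((f_j(u)-\tilde f_j(u))^2+\epsilon_1^2\big).$$

*(b) If $S$ is not pure, then $R_f(S)\le\lambda-\Delta$ and $\mathrm{KL}(P_f(S)\,\|\,P_{\tilde f}(S))\le\epsilon\Delta/D$.*

The proof is in Appendix A.3. We call $\{S_{j,u}:u\in U\}$ *group* $j$.

**Lemma 6.** *On this instance, every policy has regret $\Omega(\sqrt{DT})$ for some mixed logit population.*

*Proof.* Let $\mathbb P_0$ be the law of the history under $f=0$. Let $\mathbb P_j$ be its law when $f_j\equiv\epsilon$ and the other polynomials vanish. Let $N_j$ count the rounds spent in group $j$, and $N_*$ the rounds spent on non-pure subsets.

If $\Delta\,\mathbb E_0N_*\ge\epsilon T$, the regret under $\mathbb P_0$ is at least $\epsilon T$. Otherwise the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le C(\epsilon^2\,\mathbb E_0N_j+T\epsilon_1^2)+\epsilon^2T/D .$$
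The average over $j$ is $O(\epsilon^2T/D)$. It is at most $1/8$ for $\epsilon=c'\sqrt{D/T}$ with $c'$ small.

We may assume $D\ge4$. Pinsker's inequality and Jensen's inequality then show that the average of $\mathbb E_jN_j$ is at most $T/D+T/4\le T/2$. Under $\mathbb P_j$, each round outside group $j$ loses at least $\lambda\epsilon-2\epsilon_1\ge\lambda\epsilon/2$. Some $j$ therefore gives regret at least $\lambda\epsilon T/4$. ∎

An adversary can use each group $n$ times. It hides the best $u$ as a string of digits and moves to the next digit as soon as the current one begins to be learned.

**Lemma 7.** *On this instance, every policy has regret $\Omega(\sqrt{DnT})$ against some adversary.*

*Proof.* **The adversary.** Draw independent uniform signs $\xi_{j,l}$ for $j\in[D]$ and $l\in[n]$. Put $u_j^*=\sum_{l=1}^n\xi_{j,l}4^{-l}\in U$.

The adversary keeps a *record* of all subsets, choices and *disclosed* signs. The *current* sign of a group is its first undisclosed sign. A group with no undisclosed sign is *finished*. Let $\beta=\sqrt\lambda/10$. Before each round, as long as some current sign has posterior mean exceeding $\beta$ in absolute value given the record, the first such sign is disclosed.

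Then $\theta_t$ is drawn from $\mu_f$. For a finished group, $f_j=0$. If the current sign of group $j$ is $\xi_{j,l}$, then
$$f_j(u)=\epsilon\big(2\xi_{j,l}\,y_j(u)-y_j(u)^2\big),\qquad y_j(u)=4^l\Big(u-\sum_{l'<l}\xi_{j,l'}4^{-l'}\Big).$$
These polynomials satisfy the coefficient bound of Lemma 5, and $y_j$ is determined by the record.

The policy contributes to the likelihood of the record a factor that does not involve $\xi$. So the posterior is a fixed function of the record, and learning $S_t$ does not change it. For each value of $\xi$, this is a valid adversary.

**The player's reward.** Define the *cost* $z_t$ of a round as follows. It is $\epsilon y_j(u)^2$ if $S_t=S_{j,u}$ and group $j$ is unfinished. It is $0$ if $S_t$ belongs to a finished group, and $\Delta$ if $S_t$ is not pure. Let $Z=\mathbb E\sum_tz_t$.

Current signs have posterior means in $[-\beta,\beta]$, and $2\beta|y|-y^2\le2\beta^2-y^2/2$. Lemma 5 therefore gives
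$$\mathbb E\sum_tR(S_t,\theta_t)\le\lambda T+0.03\lambda\epsilon T-\lambda Z/2 .\tag{2}$$

**The number of disclosures.** Let $V$ be the total number of disclosed signs. Let $I_t$ be the mutual information between $\xi$ and $c_t$ given the realized record and $S_t$. It is at most the largest KL divergence between the choice distributions of two values of $\xi$ consistent with the record. Flipping the current sign changes $f_j(u)$ by $4\epsilon|y_j(u)|$, so Lemma 5 gives $I_t=O(\epsilon(z_t+\epsilon))$.

Consider the potential
$$\Psi=(\text{number of undisclosed signs})\cdot\log2-(\text{posterior entropy of }\xi).$$
It starts at zero and is never negative. Observing $c_t$ increases it by $I_t$ in conditional expectation. A disclosure decreases it, in conditional expectation, by $\log2$ minus the entropy of the disclosed sign. By Pinsker's inequality this decrease is at least $\beta^2/2$. There are at most $T+Dn$ steps, so we may sum the expected changes. For some constant $C_1\ge1$,
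$$\mathbb EV\le\frac2{\beta^2}\,\mathbb E\sum_tI_t\le C_1\epsilon(Z+\epsilon T).\tag{3}$$

**The comparator.** Draw $J$ uniformly from $[D]$, independently, and let $S^*=S_{J,u_J^*}$. While group $J$ is unfinished, $|y_J(u_J^*)-\xi_{J,l}|\le1/3$, so $f_J(u_J^*)\ge8\epsilon/9$. At most $V/n$ groups ever finish. Hence
$$\mathbb E\sum_tR(S^*,\theta_t)\ge\lambda T+\frac89\lambda\epsilon T\Big(1-\frac{\mathbb EV}{Dn}\Big)-0.01\lambda\epsilon T .\tag{4}$$

Take $\epsilon^2=Dn/(4C_1T)$. By (3), $\epsilon T\,\mathbb EV/(Dn)\le(Z+\epsilon T)/4$. Subtracting (2) from (4) leaves at least
$$\lambda\epsilon T\Big(\frac89-0.04-\frac14\Big)+\frac{\lambda Z}4\ge\frac{\lambda\epsilon T}2 .$$
Some value of $(\xi,J)$ attains this average, and it fixes both the adversary and the comparator. ∎

*Proof of Theorems 1 and 2.* For $T\ge2K$ we have $L=O(\log T)$ and $D_0=O(M(\log T)^d)$. The upper bounds follow from Lemmas 1, 3 and 4. Lemmas 6 and 7 give the lower bounds of Theorem 2. Taking $Q$ to be a ball and applying Lemma 1(b) gives those of Theorem 1. ∎

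For $Q=\{(1,u):|u|\le1\}$, features have norm at most $\sqrt2$ and tastes have norm at most $1$. The lower bounds thus do not rely on badly scaled parameters.

## 6 Conclusion

With linear utilities, regret independent of the number of items is achievable even when every user has a different hidden taste. For fixed $d$ we determined the adversarial minimax regret up to constants, and the mixed logit minimax regret up to a factor $\sqrt{\log(K\log T)}$.

Three questions remain. The first is whether that last factor can be removed. The second is the exponent of $\log T$ for oblivious adversaries, which our results place between $d/2$ and $(d+1)/2$. The third is the regret for horizons shorter than $(2K)^C$, where Lemma 3 still holds but our lower bounds do not apply.

## References

- S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
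- S. Arya, G. da Fonseca, D. Mount. Economical convex coverings and applications. *SODA*, 2023.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.
- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- N. Cesa-Bianchi, M. Papini. m-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.
- Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- N. Chatterji, A. Pacchiano, P. Bartlett. Online learning with kernel losses. *ICML*, 2019.
- X. Chen, Y. Han, Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.
- A. Désir, V. Goyal, J. Zhang. Capacitated assortment optimization: Hardness and approximation. *Operations Research*, 2022.
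- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- N. Kallus, M. Udell. Dynamic assortment personalization in high dimensions. *Operations Research*, 2020.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Lee, M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*, 2024.
- J. Lee, M. Oh. Improved online confidence bounds for multinomial logistic bandits. *ICML*, 2025.
- C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- M. Ou, N. Li, S. Zhu, R. Jin. Multinomial logit bandit with linear utility functions. *IJCAI*, 2018.
- Y.-J. Zhang, H. Qiu, J. Scarlett, K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

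## A Proof of Lemmas

We use John's theorem: every convex body in $\mathbb R^m$ contains an ellipsoid whose $m$-fold dilation about its center contains the body.

### A.1 Proof of Lemma 1

**(a)** We have $\rho(b,b')\le\|b-b'\|_\Theta$, and all the points involved satisfy $\|b\|_\Theta\le K$. Comparing volumes bounds a separated set by $(1+6K)^d$. For shape $Q$, every $b_S$ lies in $K\mathcal X$, so $M\le M(Q,K)$.

For a general instance, choose a basis $\theta^1,\dots,\theta^{d'}\in\Theta$ of the span of $\Theta$ with maximal volume. By Cramer's rule, each $\theta\in\Theta$ has a coordinate vector $\tilde\theta\in[-1,1]^{d'}$. Put $\tilde x_i=(x_i^\top\theta^1,\dots,x_i^\top\theta^{d'})\in[0,1]^{d'}$, and pad both vectors with zeros to length $d$. Then $\tilde\theta^\top\tilde x_i=\theta^\top x_i$.

Let $Q$ be the convex hull of the last $d-d'$ unit vectors and of the nonzero $\tilde x_i$, scaled to have coordinate sum one. These vectors span $\mathbb R^d$, so $Q$ is a shape. We have $\tilde\theta\in\Theta_Q$ and $\tilde x_i\in d\mathcal X$. The centers therefore map to a separated subset of $dK\mathcal X$.

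**(b)** We use the following facts [Nesterov and Nemirovskii, 1994, Chapter 2]. The interior of any convex body $P\subset\mathbb R^m$ carries a self-concordant barrier $\Phi$ with positive definite Hessian. Writing $\|h\|_x^2=h^\top\nabla^2\Phi(x)h$, it satisfies:

1. If $\|y-x\|_x<1$, then $y$ is in the interior of $P$.
2. If $\|y-x\|_x\le1/2$, then $\|\cdot\|_x$ and $\|\cdot\|_y$ agree within a factor $2$.
3. For all $y\in P$, $\nabla\Phi(x)^\top(y-x)\le Cm$.

Let $m=d-1\ge2$ and $\delta\in(0,1]$. We claim that $Q$ is covered by $O(\delta^{-(m-1)/2})$ sets, on each of which every function $q\mapsto\delta+\theta^\top q$ with $\theta\in\Theta_Q$ varies by a factor at most $e^{1/6}$.

Choose affine coordinates on the hyperplane with $B\subseteq Q\subseteq mB$, and let $P=Q+\delta B$. Each of these functions is $1$-Lipschitz, hence nonnegative on $P$. By fact 1, any affine $g$ that is nonnegative on $P$ satisfies
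$$|g(y)-g(x)|\le\|y-x\|_x\,g(x).\tag{5}$$

Consider a family of disjoint ellipsoids $\{y:\|y-q\|_q\le0.01\}$ with centers $q\in Q$. By fact 2, the integral of $\sqrt{\det\nabla^2\Phi}$ over each is at least a constant. Group the centers by their distance to $\partial P$, in ranges $[s,2s)$ for $s=\delta,2\delta,4\delta,\dots$

By (5), the ellipsoids of one group lie in the shell $W_s$ of points of $P$ at distance between $s/2$ and $4s$ from $\partial P$. This shell has volume $O(s)$. By fact 3, $|\nabla\Phi|=O(1/s)$ on it. Since $\nabla\Phi$ is injective, a change of variables gives $\int_{W_s}\det\nabla^2\Phi=O(s^{-m})$. By Cauchy–Schwarz,
$$\int_{W_s}\sqrt{\det\nabla^2\Phi}=O\big(s^{-(m-1)/2}\big).$$
Summing over $s$, the family has $O(\delta^{-(m-1)/2})$ members.

Take a maximal family. The ellipsoid of any $q'\in Q$ meets that of some center $q$, so $\|q'-q\|_q\le0.05$ by fact 2. Since $1.05/0.95<e^{1/6}$, inequality (5) proves the claim.

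Now write the points of $K\mathcal X$ as $tq$ with $t\in[0,K]$ and $q\in Q$. Those with $t\le1/3$ form a set of $\rho$-diameter at most $1/3$. Split the remaining $t$ into ranges $[\sigma,e^{1/6}\sigma]$ and apply the claim with $\delta=\min\{1,1/\sigma\}$. Each range gives $O(\sigma^{(d-2)/2})$ sets of $\rho$-diameter at most $1/3$. Each such set contains at most one point of a separated set, and the geometric sum over $\sigma\le K$ is $O(K^{(d-2)/2})$.

For the ball $Q=\{(1,u):|u|\le1\}$, take $\Omega(K^{(d-2)/2})$ unit vectors in $\mathbb R^{d-1}$ at mutual distance at least $2/\sqrt K$. The taste $(1,-u)/2$ gives $K(1,u)$ total utility $0$. It gives $K(1,u')$ total utility $K|u-u'|^2/4\ge1$. These points are therefore at mutual distance at least $\log2>1/3$.

**(c)** Using unit vectors as tastes, and the identity $1+\theta^\top b=(1-\sum_k\theta_k/d)+\sum_k\theta_k(1/d+b_k)$, we get
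$$\max_k\Big|\log\frac{1+b_k}{1+b_k'}\Big|\le\rho(b,b')\le\max_k\Big|\log\frac{1/d+b_k}{1/d+b'_k}\Big| .$$
Since $[0,K/d]^d\subseteq K\mathcal X\subseteq[0,K]^d$, grids in logarithmic coordinates give both bounds. ∎

### A.2 Proof of Lemma 4

Assume $D_0\le T$, since otherwise the bound is trivial. Let $\epsilon_0=\sqrt{D_0/T}$. Let $\bar R$ be the mean reward under the population, and let $S^*$ maximize it on $\mathcal A$. By Lemma 2(b), $\bar R$ is within $T^{-2}$ of a linear function of $\phi$.

*Elimination.* This stage is standard phased elimination [Lattimore and Szepesvári, 2020, Chapter 22]. For each $k=1,2,\dots$ with $2^{-k}\ge L\epsilon_0$, draw $\lceil CD_0L4^k\rceil$ subsets from a design $\pi$ for the surviving list. Estimate $\bar R(S)$ by averaging $\phi(S)^\top\Sigma(\pi)^{-1}\phi(S_t)r_{c_t}$. Discard every subset whose estimate is more than $2\cdot2^{-k}$ below the largest.

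Each term has absolute value and second moment at most $2D_0$. Its bias is at most $(1+2D_0)T^{-2}\le2^{-k}/2$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ every estimate of every phase $k$ is accurate within $2^{-k}$.

On this event $S^*$ survives, and the survivors of phase $k$ have gap at most $4\cdot2^{-k}$. The stage costs $O(\sum_kD_0L2^k)=O(\sqrt{D_0T})$. If the horizon has not ended, all final survivors have gap at most $w=8L\epsilon_0$. This also holds if no phase was run.

*Sparsification.* We use a tensor power argument, as in Barvinok [2014]. Let $h=\lceil L^2\rceil$. Map each survivor to the vector of all monomials in $(a_S,b_S)$ of degree at most $hn_0$. There are at most $m=(hn_0+1)^{2d}$ such monomials. In each cell, keep only a barycentric spanner of these vectors.

In the cell of $S^*$, let $\tilde R$ be the polynomial of degree at most $n_0$ that approximates $\bar R$. Put $g=\tilde R-\bar R(S^*)+w+T^{-2}$. Then $g\ge0$ on the survivors of this cell, and $g(S^*)\ge w$. Since $g^h$ is linear in the monomials, some kept subset $S$ has $w^h\le2m\,g(S)^h$. Therefore
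$$\bar R(S^*)-\bar R(S)\le w\log(2m)/h+2T^{-2}=O(\epsilon_0),$$
because $\log(2m)=O(\log L)$.

*Remaining rounds.* Run LUCE on the at most $Mm$ kept subsets. By Lemma 1(a), $\log(Mm)=O(\log(K\log T))$. The proof of Lemma 3 applies to any number of rounds up to $T$, and gives the stated bound. ∎

### A.3 Proof of Lemma 5

For a finitely supported signed measure $\nu$, let $\|\nu\|$ be the sum of its absolute weights. For such a measure on $\Theta=\Theta_Q$, put
$$p_\nu(b)=\int\frac{\theta^\top b}{1+\theta^\top b}\,d\nu(\theta).$$
When $\nu$ is a distribution, this is the probability that some item is chosen. We first show that signed measures of moderate size can prescribe $p_\nu$ on $D$ short curves.

**Lemma 8.** *Let $m\ge1$, and let $z^\alpha$ be a monomial in $d$ variables of degree $k\le m/2$. There is a finitely supported signed measure $\nu$ on $B$ with $\|\nu\|\le e^{Cm}$ and*
$$\Big|z^\alpha-\int\frac{d\nu(\psi)}{1+\psi^\top z}\Big|\le e^{-m}\qquad\text{for all }z\in B .$$

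*Proof.* The Lagrange polynomials for the nodes $\{0,1/m,\dots,1\}$ have absolute coefficients summing, in total, to at most $\sum_i(2m)^m/(i!(m-i)!)\le(4e)^m$. Hence the coefficient of $x^\alpha$ in a polynomial of degree at most $m$ is a fixed combination of its values on $\{0,1/m,\dots,1\}^d$, with total absolute weight at most $(4e)^{dm}$.

Define $\tau$ by $(4e)^d\sqrt{d\tau}=1/e$, and apply this to $G(x)=\sum_{l\le m}(-\tau x^\top z)^l$. Its coefficient of $x^\alpha$ is $(-\tau)^k(k!/\alpha!)z^\alpha$. So $z^\alpha$ is a combination of the grid values of $G$, with weights independent of $z$ and of total size at most $(4e)^{dm}\tau^{-m/2}$.

On the grid, $G(x)$ differs from $1/(1+\tau x^\top z)$ by at most $(\tau\sqrt d)^m$. Placing the weights at the points $\psi=\tau x$ gives an error of at most $e^{-m}$. ∎

**Lemma 9.** *There is $c_0=c_0(d)>0$ such that for every $\Gamma\ge1$ there is $C=C(d,\Gamma)$ with the following property. Let $n\ge\max\{C,\log2K\}$ be an integer and $D=M(Q,K)n^d$. Then there are points $b_{j,u}\in K\mathcal X$ with $\theta_\circ^\top b_{j,u}\ge c_0$, for $j\in[D]$ and $u\in[-1,1]$. There are also finitely supported signed measures $\nu_{j,k}$ on $\Theta$, for $k=0,1,2$, with total mass zero and $\|\nu_{j,k}\|\le e^{Cn}$, such that*
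$$\big|p_{\nu_{j,k}}(b_{j',u})-\mathbb I(j=j')\,u^k\big|\le e^{-\Gamma n}\qquad\text{for all }j,j',k,u.\tag{6}$$

*Proof.* Take a separated set of $M(Q,K)$ points in $K\mathcal X$. We build $n^d$ curves near each of its points $\bar b$. The constants in Steps 1 and 2 do not depend on $\Gamma$.

**Step 1: projective coordinates.** The set $\{\theta/(1+\theta^\top\bar b):\theta\in\Theta\}$ is a projective image of $\Theta$, so it is a convex body containing $0$. By John's theorem it equals $A^\top W$, where $A$ is invertible and $g+B\subseteq W\subseteq g+dB$. Since $0\in W$, we have $|g|\le d$ and $W\subseteq2dB$.

Put $y=A(b-\bar b)$. Tastes $\theta$ correspond bijectively to points $w\in W$, and
$$1+\theta^\top b=(1+\theta^\top\bar b)(1+w^\top y),\qquad|y|\le\max_{w\in W}|w^\top y|\le2d|y| .\tag{7}$$
For $b\in K\mathcal X$, all the factors $1+w^\top y$ are positive, so $1+g^\top y>|y|$. Thus $z(b)=y/(1+g^\top y)$ maps all of $K\mathcal X$ into $B$. For $\psi\in B$, the taste $\theta_\psi$ corresponding to $g+\psi$ satisfies
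$$\frac{1+\theta_\psi^\top\bar b}{1+\theta_\psi^\top b}=\frac{1-g^\top z}{1+\psi^\top z}.\tag{8}$$

On $|z|\le1/(20d)$, the inverse map $y=z/(1-g^\top z)$ is $2$-Lipschitz and $|w^\top y|\le2/19$. By (7),
$$\rho(b,b')\le5d\,|z(b)-z(b')|\qquad\text{whenever }|z(b)|,|z(b')|\le1/(20d).\tag{9}$$

**Step 2: a feasible cube.** Let $q_0$ be the centroid of $Q$ and $\kappa=1/(120d)$. Define the ellipsoid
$$E=\big\{(1-\kappa)\bar b+\kappa q_0/2+h:\ |Ah|\le\kappa/(8d^2)\big\}.$$
For such $h$ and all $\theta\in\Theta$, we have $|\theta^\top h|\le\frac\kappa{4d}(1+\theta^\top\bar b)$.

The centroid satisfies $Q-q_0\subseteq-(d-1)(Q-q_0)$. So every $\theta\in\Theta$ with $\max_{q\in Q}\theta^\top q=1$ has $\theta^\top q_0\ge1/d$, and hence $\theta^\top b\ge\kappa/(4d)=:c_0$ on $E$. These tastes include $\theta_\circ$ and generate the dual of the cone over $Q$. Therefore $E$ lies in the cone over $Q$. Also, on $E$,
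$$\theta_\circ^\top b\le(1-\kappa)K+\kappa/2+\kappa(1+K)/4\le K.$$
Thus $E\subseteq K\mathcal X$.

For $b\in E$ and $\theta\in\Theta$, we have $|\theta^\top(b-\bar b)|\le2\kappa(1+\theta^\top\bar b)$. Consequently $\rho(b,\bar b)\le3\kappa$, $|y|\le2\kappa$ and $|z|\le3\kappa=1/(40d)$. Since the inverse map is $2$-Lipschitz, $z(E)$ contains an axis-parallel cube of side $\Omega(1)$.

Call $b'$ *remote* if it is $0$ or lies in the ellipsoid built for another point of the separated set. For $b\in E$ and remote $b'$,
$$\rho(b,b')\ge\min\{1/3-6\kappa,\ \log(1+c_0)\}.$$
Either $|z(b')|>1/(20d)$, or (9) applies. In both cases $|z(b)-z(b')|=\Omega(1)$.

**Step 3: polynomials.** In the middle half of the cube, place a regular grid of $n^d$ nodes $z_j$ with spacing $\Omega(1/n)$. Let $\ell_j$ be the tensor Lagrange polynomial that equals $1$ at $z_j$ and $0$ at the other nodes of this grid.

Its degree is at most $dn$. The denominator of each univariate factor is at least $(c/n)^{n-1}(n-1)!/2^{n-1}=e^{-O(n)}$, so its absolute coefficients sum to $e^{O(n)}$. Thus $|\ell_j|$ and $|\nabla\ell_j|$ are bounded on $B$ by some $\Lambda=e^{O(n)}$.

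For a small $\sigma>0$, define $b_{j,u}\in E$ by $z(b_{j,u})=z_j+\sigma u\mathbf e_1$. For an integer $m$, let
$$P_{j,k}(z)=\frac1{1-g^\top z_j}\Big(\frac{\mathbf e_1^\top(z-z_j)}\sigma\Big)^k\ell_j(z)^3\Big(1-\frac{|z-z_j|^2}4\Big)^m ,$$
and let $F(b)=(1-g^\top z)P_{j,k}(z)$ with $z=z(b)$. The last factor of $P_{j,k}$ lies in $[0,1]$ on $B$. If $\Lambda\sigma\le1$, then:

- on curve $j$, $F(b_{j,u})=u^k+O(\Lambda\sigma+m\sigma^2)$;
- on the other curves in $E$, $|\ell_j|\le\Lambda\sigma$, so $|F|=O(\Lambda^3\sigma)$;
- at remote points, $|F|=O(\sigma^{-2}\Lambda^3e^{-cm})$.

Choose first $\sigma=e^{-C_2n}$ and then $m=\lceil C_3n\rceil$, with $C_2$ and $C_3$ large in terms of $d$ and $\Gamma$. For large $n$, all three errors are at most $e^{-\Gamma n}/4$. With constants now depending on $\Gamma$, the polynomial $P_{j,k}$ has degree $O(n)$ and absolute coefficient sum $e^{O(n)}$.

**Step 4: measures.** Apply Lemma 8 to each monomial of $P_{j,k}$, with its parameter a large multiple of $n$. Move each atom $\psi$ to $\theta_\psi$ and multiply its weight by $1+\theta_\psi^\top\bar b\le2K\le e^n$. By (8), this gives a signed measure $\nu$ with $\|\nu\|=e^{O(n)}$ such that
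$$\tilde F(b)=\int\frac{d\nu(\theta)}{1+\theta^\top b}$$
is within $e^{-\Gamma n}/4$ of $F$ on all of $K\mathcal X$.

We have $p_{-\nu}(b)=\tilde F(b)-\tilde F(0)$, and $0$ is remote. So $-\nu$ satisfies (6). Finally, add an atom at $\theta=0$ to make the total mass zero. This does not change $p_{-\nu}$. ∎

We now prove Lemma 5.

*Proof of Lemma 5.* For now let $n$ be any large integer with $n\ge\log2K$. By Lemma 1(a), $D=e^{O(n)}$. Put $\lambda=c_0/40$. Choose $\Gamma$, depending only on $d$, so that
$$9D\cdot16^ne^{-\Gamma n}\le\lambda/(100D),\tag{10}$$
and apply Lemma 9. Call $s=(j,u)\in[D]\times U$ a *type*. The instance has $K$ identical items of each type $s$, with feature $b_s/K\in\mathcal X$. These $K$ items form the pure subset $S_s$.

**Step 1: one taste separates all types.** By (6), for any two types some $p_{\nu_{j,k}}$ takes values differing by at least $4^{-n}/2$. Also $|p_\nu(b)-p_\nu(b')|\le\|\nu\|\,\|b-b'\|_\Theta$. Hence $\|b_s-b_{s'}\|_\Theta\ge e^{-O(n)}$ for $s\ne s'$.

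If $\theta$ is uniform on $\Theta$, then $\theta^\top h$ has density at most $d/\|h\|_\Theta$. Indeed, the volume of a convex body is at least $1/d$ times the area of any hyperplane section times its width in the normal direction, and $0\in\Theta$.

A union bound over the $e^{O(n)}$ pairs of types therefore gives a taste $\theta_*=(\theta_\circ+\theta)/2\in\Theta$ for which the numbers $t_s=\theta_*^\top b_s\in[c_0/2,K]$ differ pairwise by at least some $\delta=e^{-O(n)}$.

**Step 2: a population for which exactly the pure subsets are optimal.** Let $\mu'$ put mass $1/2$ on the taste $0$ and mass $1/4$ on each of $\theta_*$ and $\theta_*/2$. Under $\mu'$, item $i\in S$ is chosen with probability $\theta_*^\top x_i/H(\theta_*^\top b_S)$, where
$$H(t)=\frac{4(1+t)(2+t)}{3+2t}=3+2t-\frac1{3+2t},\qquad H''(t)=-\frac8{(3+2t)^3}.$$
In particular, $p_{\mu'}(b_s)=t_s/H(t_s)\in[2\lambda,1/2]$.

Give type $s$ the provisional reward $\lambda/p_{\mu'}(b_s)$. A subset with items of types $s_1,\dots,s_k$ then earns
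$$\lambda\cdot\frac{\frac1K\sum_{i\le k}H(t_{s_i})}{H\big(\frac1K\sum_{i\le k}t_{s_i}\big)} .$$
This equals $\lambda$ for pure subsets.

If $k<K$, pad the list with zeros. Jensen's inequality shows that the numerator falls short of the denominator by at least $H(0)/K$. If $k=K$ and two types differ, the $t_{s_i}$ have variance at least $\delta^2/(2K)$. By the formula for $H''$, the shortfall is then at least $2\delta^2/(K(3+2K)^3)$. The denominator is at most $3+2K$. So every non-pure subset earns at most $\lambda-4\Delta$, for some $\Delta=e^{-O(n)}$ with $\Delta\le1/4$.

**Step 3: room for signed perturbations.** Let $\mu''$ be the distribution proportional to $\sum_{j,k}|\nu_{j,k}|$. Put $\zeta=2\lambda\Delta$ and $\mu_0=(1-\zeta)\mu'+\zeta\mu''$. Then $p_{\mu_0}(b_s)\in[\lambda,5/8]$. Define the final rewards by
$$r_s=\lambda/p_{\mu_0}(b_s)\in[\lambda,1].$$
Pure subsets earn exactly $\lambda$ under $\mu_0$. Each item reward has moved by at most $\zeta/(2\lambda)$, so each expected reward has moved by at most $\zeta/(2\lambda)+\zeta\le2\Delta$. Non-pure subsets thus earn at most $\lambda-2\Delta$.

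**Step 4: the populations $\mu_f$.** Write $f_j(u)=\sum_kf_{j,k}u^k$ and set
$$\mu_f=\mu_0+\sum_{j,k}f_{j,k}\,\nu_{j,k}.$$
This has total mass one. Since $|\nu_{j,k}|\le e^{O(n)}\mu_0$, we have $|d\mu_f/d\mu_0-1|\le G\epsilon$ for some $1\le G=e^{O(n)}$.

Now fix $n=\lfloor c\log T\rfloor$. The quantity $6G^2D\sqrt{Dn}/\Delta$ is $e^{O(n)}$, so it is at most $\sqrt T$ when $c$ is small. The requirements on $n$ hold once $T\ge(2K)^C$. For $\epsilon\le\sqrt{Dn/T}$ we obtain
$$6G^2\epsilon\le\Delta/D,\qquad\text{and in particular}\qquad G\epsilon\le\Delta\le1/4.$$
So $\mu_f$ is a probability distribution.

For a non-pure subset, $R_f(S)\le\lambda-2\Delta+G\epsilon\le\lambda-\Delta$. By data processing, the KL divergence between its choice distributions is at most
$$\chi^2(\mu_f\|\mu_{\tilde f})\le\frac{(2G\epsilon)^2}{1-G\epsilon}\le\frac{\epsilon\Delta}D .$$
This proves (b).

For a pure subset, (6) and (10) give
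$$|p_{\mu_f}(b_{j,u})-p_{\mu_0}(b_{j,u})-f_j(u)|\le\epsilon_1 .$$
Multiplying by $r_{j,u}$ gives the reward bound in (a). The $K$ items are identical, so given that an item is chosen, it is uniform among them under every population. The KL divergence is therefore that of two Bernoulli variables with means $p,\tilde p\in[\lambda/2,7/8]$. It is at most $(p-\tilde p)^2/(\tilde p(1-\tilde p))$, and $|p-\tilde p|\le|f_j(u)-\tilde f_j(u)|+2\epsilon_1$. This completes (a). ∎
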